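\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm,enumerate,algorithm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\card}[1]{\lvert#1\rvert}
\newcommand{\Paren}[1]{\left(#1\right)}
\newcommand{\Ind}[1]{\mathbb{I}\{#1\}}

\title{Weak Recovery on Adversarially Corrupted Graphs\\ by Moving Pebbles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An adversary attaches a set of \emph{corrupted vertices} to at most $b$ vertices of an $n$-vertex graph $G^*$, and a learner must identify this set from few label queries.
Bressan, Cesa-Bianchi, d'Orsi, Esposito, and Lattanzi showed that approximate recovery is possible in polynomial time if every balanced subset of $G^*$ has many more than $b$ neighbors.
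Their proof rounds a sum-of-squares relaxation of vertex expansion and recurses on the remaining graph.
We give a short, elementary proof.
Our algorithm puts a pebble on each vertex and shifts pebbles along paths between randomly sampled vertices.
Its analysis consists of one counting inequality, a gambler's-ruin estimate, and a majority vote.
The proof also strengthens the theorem: balanced subsets need only $b+1$ neighbors, and $O\bigl((b+\log\frac2\delta)/\gamma\bigr)$ queries give at most $\gamma n$ errors with probability $1-\delta$, without knowledge of $b$.
\end{abstract}

\section{Introduction}\label{sec:introduction}

An attacker on a social network can open fake accounts and link them together at almost no cost, but has to work to make a real user accept a link.
The operator of the network can tell whether an account is fake by inspecting it, but can afford few inspections.
\citet{bressan2026} modeled this situation as an active learning problem.
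They proved that most accounts can be classified efficiently, provided the real network is well connected at large scales.

Their algorithm searches for the fake accounts as a set of small vertex expansion.
This takes a degree-$4$ sum-of-squares relaxation, a rounding scheme that controls the size of its output, and the structure theorem of \citet{arora2009}.
Each search finds only part of the fake accounts, so the proof must also track the loss of expansion as these parts are deleted.

\paragraph{Our result.}
We reprove their main theorem without approximating vertex expansion and without deleting vertices.
The only graph computations are finding strongly connected components and paths.
The only outside result, beyond basic facts on graphs and conditional expectation, is Hoeffding's inequality.

\paragraph{Problem formulation.}
The following definitions are due to \citet{bressan2026}.
For a graph $G=(V,E)$ and $S\subseteq V$, the \emph{frontier} $\partial_G(S)$ consists of the vertices outside $S$ that have a neighbor in $S$.

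\begin{definition}[Adversarial model]\label{def:model}
Fix a graph $G^*=(V^*,E^*)$ on $n\ge2$ \emph{honest} vertices.
An \emph{adversary with budget $b$} adds a set $I$ of at most $n$ \emph{corrupted} vertices and any edges it likes.
The resulting graph $G=(V,E)$, where $V=V^*\cup I$, must satisfy $\card{\partial_G(I)}\le b$.
\end{definition}

\begin{definition}[Weak recovery with oracle]\label{def:recovery}
Let $\gamma,\delta\in(0,1]$.
An algorithm receives $G,\gamma,\delta$, but neither $b$ nor $\card I$, and may query the \emph{label} $\Ind{v\in I}$ of any $v\in V$.
It achieves \emph{$(\gamma,\delta,q,b)$-weak recovery} if it never makes more than $q$ queries and its output $\hat I$ satisfies $\card{\hat I\triangle I}\le\gamma\card V$ with probability at least $1-\delta$.
\end{definition}

The connectivity of $G^*$ at scale $0<t\le n/2$ is measured by its \emph{$t$-large frontier}
\[
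  \partial_t(G^*)=\min\bigl\{\card{\partial_{G^*}(S)} : S\subseteq V^*,\ t\le\card S\le n-t\bigr\}\,.
\]
The theorem to be proved is the following.

\begin{theorem}[Weak recovery; \citealp{bressan2026}]\label{thm:main}
$(\gamma,\delta,q,b)$-weak recovery can be achieved in randomized polynomial time under the two conditions
\begin{enumerate}[(i)]
\item $q\ge\Omega\Paren{\frac{\operatorname{poly}\log(1/\gamma)}{\gamma}\Paren{\log\frac1\delta+b\sqrt{\log n}}}$,
\item $b\le O\Paren{\frac{\gamma^6}{\log^3(1/\gamma)\sqrt{\log n}}\cdot\partial_{\eta n}(G^*)}$, where $\eta=O\Paren{\frac{\gamma}{\log(1/\gamma)}}$ and $\partial_{\eta n}(G^*)>0$.
\end{enumerate}
\end{theorem}

As usual, the notation hides suitable absolute constants, and the logarithms in it are taken to be at least $1$.
The original statement leaves the condition $\partial_{\eta n}(G^*)>0$ implicit.
Its proof uses it, through the strict inequality defining a poorly expanding set, and without it (ii) would admit an edgeless $G$ with $b=0$, for which \citet{bressan2026} observe that $\Omega(n)$ queries are necessary.

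\paragraph{Stronger result: recovery without an expansion gap.}
We obtain Theorem~\ref{thm:main} from a statement with a weaker hypothesis and fewer queries.

\begin{theorem}[Weak recovery below the frontier]\label{thm:technical}
Let $\gamma,\delta\in(0,1]$ and $\ell=\lceil\log_2(2/\delta)\rceil$, and suppose that
\[
  b<\partial_{\gamma n/8}(G^*)\,.
\]
Given only $G,\gamma,\delta$ and the label oracle, Algorithm~\ref{alg:recovery} makes at most $(2b+\ell)\lceil8/\gamma\rceil+32\ell$ queries and runs in time $O\bigl((b+\ell)(\card V+\card E+1/\gamma)\bigr)$.
With probability at least $1-\delta$, its output satisfies $\card{\hat I\triangle I}\le\gamma n$.
\end{theorem}

\citet{bressan2026} suggest that the factor $\sqrt{\log n}$ in (ii) may reflect an information-computation gap.
Theorem~\ref{thm:technical} shows that, within their query budget, this factor is unnecessary, as is the factor $\gamma^6$.
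Moreover, all our queries are uniformly random vertices, and only their number is chosen adaptively.

\section{Related work}\label{sec:related}

The closest work is that of \citet{bressan2026}, which contains the only earlier proof of Theorem~\ref{thm:main} that we know.
We refer to it for the literature on Sybil attacks and data poisoning.
Below we record where our tools come from.

\paragraph{Learning on graphs.}
\citet{blum2001} predict labels by a minimum cut consistent with the labeled vertices.
\citet{herbster2015} predict online using the structure of all such cuts, and the $S^2$ algorithm of \citet{dasarathy2015} locates cut edges by binary search.
These methods work with the edges of the cut or with all their endpoints, and in Definition~\ref{def:model} neither is bounded in terms of $b$.
Testing a hypothesis on random examples and updating it a bounded number of times is a classical scheme \citep{angluin1988,littlestone1989}.
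Our stopping rule is a variant of it.

\paragraph{Graph partitioning.}
The relaxation of \citet{bressan2026} builds on \citet{feige2005}.
It also gives an approximation algorithm for balanced vertex expansion, a separate result that we neither use nor reprove.
Closer in spirit to our approach, \citet{kleinberg2004} and \citet{feige2006} show that a random sample of size independent of $n$ detects all small balanced vertex cuts, and \citet{anand2025} extend this to directed graphs.
Those arguments bound a VC dimension and then apply the $\varepsilon$-net or $\varepsilon$-sample theorem.
We need neither step, since we only have to follow one shrinking set.
The sweep over a topological order in Lemma~\ref{lem:core} is a standard device, which appears for example in \citet{anand2025}.

\paragraph{Augmenting paths and pebble games.}
Our basic operation is an augmenting path in the sense of \citet{ford1956}.
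We phrase it as in the pebble games of \citet{jacobs1997} and \citet{streinu2009}: it reverses a path in an orientation of the hypergraph of closed neighborhoods.
Lemma~\ref{lem:count} is the usual counting invariant of such games.
The description of minimum cuts by the strongly connected components of a residual graph is due to \citet{picard1980}.
Reversing paths to randomly chosen endpoints is the idea behind the local cut algorithms of \citet{forster2020}, who build on \citet{chechik2017}.
Our contribution is to apply these tools to weak recovery, with the labels choosing the endpoints.

\paragraph{Organization.}
Section~\ref{sec:techniques} defines the pebble game and explains how it is used.
Appendix~\ref{sec:algorithm} gives the algorithm and the proofs of both theorems.

\paragraph{Notation.}
Throughout, $n=\card{V^*}$, so $\card V\le2n$.
We write $N[w]$ for the set consisting of $w$ and its neighbors in $G$.
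A \emph{component} of a directed graph is a strongly connected component.

\section{Techniques}\label{sec:techniques}

\subsection{A pebble game}\label{sec:game}

Every vertex $w$ owns one pebble, which starts on $w$ and is allowed to lie on any vertex of $N[w]$.
A vertex may hold any number of pebbles.
Given the current positions, the \emph{surplus} of $S\subseteq V$ is
\[
  \sigma(S)=(\text{number of pebbles lying in }S)-\card S\,.
\]
Initially every set has surplus $0$.
The \emph{move graph} $D$ is the directed graph on $V$ with an arc $x\to y$ whenever some pebble lying on $x$ is allowed on $y$.
We call $S$ \emph{closed} if no arc of $D$ enters $S$ from $V\setminus S$.

\begin{lemma}[Surplus versus frontier]\label{lem:count}
Every $S\subseteq V$ satisfies $\sigma(S)\le\card{\partial_G(S)}$, with equality if and only if $S$ is closed.
\end{lemma}
\begin{proof}
The pebbles allowed somewhere in $S$ are the $\card S+\card{\partial_G(S)}$ pebbles owned by $S\cup\partial_G(S)$.
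An arc enters $S$ exactly when one of them lies outside $S$.
\end{proof}

Let $u\ne v$ belong to the same component of $D$.
To \emph{push from $u$ to $v$}, take a simple directed path from $u$ to $v$, choose for each of its arcs $x\to y$ a pebble on $x$ that is allowed on $y$, and move all the chosen pebbles along their arcs at once.
These pebbles are distinct, as they lie on distinct vertices.
Each inner vertex of the path gives one pebble and receives one.
Hence, for every $S\subseteq V$,
\begin{equation}\label{eq:push}
  \sigma_{\mathrm{after}}(S)=\sigma_{\mathrm{before}}(S)+\Ind{v\in S}-\Ind{u\in S}\,.
\end{equation}

\subsection{Shrinking the core via random queries}

Whenever our queries reveal an honest vertex and a corrupted vertex in the same component, we push from the first to the second.
Lemma~\ref{lem:count} then serves three purposes.
First, each push brings a pebble into $I$, so there can be only $b$ pushes.
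Second, closed sets therefore have frontier at most $b$.
They cannot split $G^*$ in a balanced way, and so one component, the \emph{core}, contains almost all honest vertices.
Third, closed sets stay closed, so the core can only shrink.

While the core contains many corrupted vertices, $O(1/\gamma)$ random queries are likely to produce a push.
We do not know $b$, so we stop once the iterations without a push outnumber those with a push by about $\log\frac1\delta$.
A final vote identifies the core, and we return its complement.

\appendix

\section{Algorithm for weak recovery}\label{sec:algorithm}

Both theorems are proved with Algorithm~\ref{alg:recovery}, in which $D$ always denotes the move graph of the current pebble positions.
To \emph{sample} a vertex means to draw it uniformly from $V$, independently of all earlier draws, and query its label.

\begin{algorithm}[ht]
\caption{Recovery by moving pebbles}\label{alg:recovery}
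\textbf{Input:} Graph $G$, parameters $\gamma,\delta$, label oracle.\\
\textbf{Output:} Set $\hat I$.
\begin{enumerate}\itemsep0pt
\item Put every pebble on its owner. Set the counter $c$ to $\ell=\lceil\log_2(2/\delta)\rceil$.
\item While $c>0$:
  \begin{enumerate}[(a)]\itemsep0pt
  \item Sample $\lceil8/\gamma\rceil$ vertices.
  \item If they include an honest $u$ and a corrupted $v$ in the same component of $D$, push from $u$ to $v$ for one such pair and increase $c$ by $1$. Otherwise decrease $c$ by $1$.
  \end{enumerate}
\item Sample $32\ell$ vertices. Let $\hat K$ be a component of $D$ containing the most honest ones, counted with multiplicity. Return $\hat I=V\setminus\hat K$.
\end{enumerate}
\end{algorithm}

\subsection{Proof of Theorem~\ref{thm:main}}

Take both constants hidden in (ii) to be at most $1/8$.
Then $\eta\le\gamma/8$, and since $\partial_t(G^*)$ is nondecreasing in $t$,
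\[
  b\le\tfrac18\,\partial_{\eta n}(G^*)<\partial_{\eta n}(G^*)\le\partial_{\gamma n/8}(G^*)\,.
\]
So Theorem~\ref{thm:technical} applies.
Its $O\bigl((b+\log\frac2\delta)/\gamma\bigr)$ queries fit the budget in (i), its running time is polynomial as $b<n$, and its error is at most $\gamma n\le\gamma\card V$.
\qed

\subsection{Proof of Theorem~\ref{thm:technical}}

\subsubsection{The core}

We begin with the properties that hold for every outcome of the samples.

\begin{lemma}[The core exists and shrinks]\label{lem:core}
If $b<\partial_{\gamma n/8}(G^*)$, then in every run of Algorithm~\ref{alg:recovery}:
\begin{enumerate}[(i)]\itemsep0pt
\item there are at most $b$ pushes;
\item at all times, exactly one component $K$ of $D$, called the \emph{core}, satisfies $\card{V^*\setminus K}<\gamma n/4$;
\item the core after a push is contained in the core before it.
\end{enumerate}
\end{lemma}
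\begin{proof}
(i) By \eqref{eq:push}, each push raises $\sigma(I)$ by $1$.
Initially $\sigma(I)=0$, and Lemma~\ref{lem:count} gives $\sigma(I)\le\card{\partial_G(I)}\le b$ at all times.

(ii) By (i) and \eqref{eq:push}, no set ever has surplus above $b$.
Since $G^*$ is a subgraph of $G$, Lemma~\ref{lem:count} shows that every closed set $S$ satisfies
\[
  \card{\partial_{G^*}(S\cap V^*)}\le\card{\partial_G(S)}=\sigma(S)\le b<\partial_{\gamma n/8}(G^*)\,.
\]
Thus a closed set contains either fewer than $\gamma n/8$ or more than $n-\gamma n/8$ honest vertices.
List the components in topological order, so that the union of each prefix of the list is closed.
As the prefix grows, its number of honest vertices rises from $0$ to $n$.
At some component $K$ it must therefore jump from below $\gamma n/8$ to above $n-\gamma n/8$, and then $\card{V^*\setminus K}<\gamma n/4$.
Any such component contains more than $3n/4$ honest vertices, so there is only one.

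(iii) A closed set is a union of components, so it contains both endpoints of a push or neither.
By \eqref{eq:push} its surplus is unchanged, and by Lemma~\ref{lem:count} it remains closed.
Two vertices in different components are separated by one of the closed prefixes from (ii), so they are still in different components after the push.
Hence the new core lies inside an old component.
That component misses fewer than $\gamma n/4$ honest vertices, so it is the old core.
\end{proof}

\subsubsection{Multiple iterations}

\begin{proof}[Proof of Theorem~\ref{thm:technical}]
\emph{Queries and time.}
The counter starts at $\ell$ and, by Lemma~\ref{lem:core}(i), increases at most $b$ times.
So step~2 ends after at most $2b+\ell$ iterations, which gives the bound on queries.
Listing the allowed moves of all pebbles builds $D$ in time $O(\card V+\card E)$.
Its components and the path for a push are found within the same time, which gives the running time.

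\emph{Stopping.}
Call the core $K$ \emph{dirty} if $\card{K\cap I}\ge\gamma n/2$.
Consider an iteration that starts with a dirty core.
Both $K\cap I$ and $K\cap V^*$ have at least $\gamma n/2\ge\gamma\card V/4$ vertices, and a push occurs if the samples hit both sets.
So, conditionally on the past, the iteration pushes with probability at least
\[
  1-2(1-\gamma/4)^{8/\gamma}\ge1-2e^{-2}>\tfrac23\,.
\]
Define the potential
\[
  Z=2^{-c}\cdot\Ind{\text{the core is dirty}}\,,
\]
and keep it fixed once step~2 has ended.
If $Z=0$, then $Z$ stays $0$ by Lemma~\ref{lem:core}(iii).
If $Z>0$, then its conditional expectation after one more iteration is at most $\frac23\cdot\frac Z2+\frac13\cdot2Z=Z$.
Thus $\mathbb E[Z]$ never exceeds its initial value, which is at most $2^{-\ell}$.
After $2b+\ell$ steps we surely have $c=0$, so $\mathbb E[Z]$ is then the probability that the final core is dirty.
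This probability is therefore at most $2^{-\ell}\le\delta/2$.

\emph{Voting.}
Condition on the outcome of step~2, and let $K$ be the final core.
Score each sample of step~3 as $+1$ if it lies in $K\cap V^*$, as $-1$ if it lies in $V^*\setminus K$, and as $0$ if it is corrupted.
If the total score is positive, then $\hat K=K$.
By Lemma~\ref{lem:core}(ii), each score has mean at least $(3n/4-n/4)/(2n)=1/4$.
The inequality of \citet{hoeffding1963} says that a sum of $r$ independent variables in $[-1,1]$, each of mean at least $\mu>0$, is nonpositive with probability at most $e^{-r\mu^2/2}$.
With $r=32\ell$ and $\mu=1/4$, we get $\mathbb P(\hat K\ne K)\le e^{-\ell}\le\delta/2$.

Altogether, with probability at least $1-\delta$ the final core $K$ is not dirty and $\hat I=V\setminus K$.
In that case
\[
  \card{\hat I\triangle I}=\card{V^*\setminus K}+\card{K\cap I}<\frac{\gamma n}{4}+\frac{\gamma n}{2}<\gamma n\,.\qedhere
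\]
\end{proof}

\end{document}
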